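\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Connectedness and Tractability of Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An integer linear system (ILS) asks for a vector $x\in\{0,1,\dots,d\}^n$ with $Ax\ge b$.
The matrix $A$ is universally connected if, for every $b$, any two feasible solutions are joined by a sequence of feasible solutions that changes one coordinate at a time.
Matrices with an elimination ordering have this property, and their ILSs are easy to solve.
Shigenobu and Kamiyama showed that there are other universally connected matrices.
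We first prove that connectedness alone implies tractability: every ILS with a universally connected matrix can be solved in polynomial time, even if $A$, $b$, and $d$ are written in binary.
More generally, the obstructions to connectedness group the columns of any matrix into blocks, and integer feasibility is fixed-parameter tractable in the size of a largest block.
This extends Lenstra's theorem to systems with arbitrarily many variables and arbitrary coefficients.
Next, we prove a converse.
If a class of sign patterns is closed under joining two systems at one variable and contains a pattern that is not universally connected, then its feasibility problem is NP-complete.
\end{abstract}

\section{Introduction}

An integer linear system (ILS) consists of an $m\times n$ matrix $A$, a vector $b$, and a positive integer $d$.
Its feasible solutions are the vectors $x\in\{0,1,\dots,d\}^n$ with $Ax\ge b$.
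They are the vertices of the solution graph, in which two vectors are adjacent if they differ in exactly one coordinate.
The matrix $A$ is called universally connected if this graph is connected for every $b$.

Kimura and Makino~\cite{KM} proved that an ILS can be solved in linear time if its matrix has an elimination ordering (EO), which is an order in which the variables can be fixed greedily.
Kimura and Suzuki~\cite{KS} proved that such a matrix is universally connected.
Thus one condition explained both tractability and connectedness.
However, Shigenobu and Kamiyama~\cite{SK1} found universally connected matrices without an EO.
This raises the question that we study here.
Is connectedness itself a reason for tractability?

Our results are as follows.
We first prove that every ILS with a universally connected matrix can be solved in polynomial time.
In fact, we associate with every matrix $A$ a number $\beta(A)\le n$, which equals $1$ exactly when $A$ is universally connected, and we reduce every ILS to polynomially many ILSs with at most $\beta(A)$ variables (Theorem~\ref{thm:alg}).
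Next, we consider classes of sign patterns that are closed under joining two systems at one variable.
Unless $\mathrm{P}=\mathrm{NP}$, such a class is tractable if and only if all its members are universally connected (Theorem~\ref{thm:dich}).
Theorem~\ref{thm:alg} concerns feasibility only.
Linear optimization is NP-hard already for one row, and every matrix with one row is universally connected.

Theorem~\ref{thm:alg} extends two polynomial cases of integer programming.
One is the case of an EO.
The other is the case of a fixed number of variables, due to Lenstra~\cite{Lenstra}, which we use as a subroutine.
The closest classification is the trichotomy of Kimura and Makino~\cite{KM} in terms of a complexity index of the sign pattern.
The ILSs of index at most $\gamma$ are solvable in linear time for $\gamma<1$, weakly NP-complete for $\gamma=1$, and strongly NP-complete for $\gamma>1$.
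Universally connected matrices have arbitrarily large index (Example~\ref{ex:tree}), so the trichotomy gives no algorithm for them.
The algorithms for block-structured integer programs in~\cite{KLO,CKLPP} do not apply either, since they require bounds on at least some of the coefficients.

The relation between the connectedness of solutions and computational complexity has been studied for Boolean satisfiability in~\cite{GKMP} and for the reconfiguration of ILSs in~\cite{KS}.
The obstructions that define $\beta(A)$ come from the forbidden patterns of Shigenobu and Kamiyama~\cite{SK2}.
Up to transposition, matrices without these obstructions are the dominating matrices of Fischer and Shapiro~\cite{FS}, whose recursive structure was described by Fischer, Morris, and Shapiro~\cite{FMS}.
For arbitrary matrices, we obtain a recursive structure from Lov\'asz's cathedral theorem in matching theory~\cite{LP}.

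Nested binary search on this structure takes quasi-polynomial time.
We reach polynomial time in three steps, each of which has a precedent.
The first uses balanced query points, as Chen, Li, and Yannakakis~\cite{CLY} did for contraction maps.
The second applies a slow method with few queries to small groups of variables, as Feodorov and Haslebacher~\cite{FH} did for the same problem.
The third makes progress in each round on an unidentified part of an unknown solution, as in Clarkson's algorithm~\cite{Clarkson} and in~\cite{Lp}.
Our hardness proof is in the spirit of Lagarias~\cite{Lagarias}.

\section{Preliminaries}

For a positive integer $n$, we write $[n]:=\{1,2,\dots,n\}$.
The positive integer $d$ is part of the input, and all numbers are written in binary.
We put
\[
D:=\{0,1,\dots,d\},\qquad L:=\lceil\log_2(d+2)\rceil\ge2 .
\]

\begin{definition}[Integer linear system]
An ILS is a triple $I=(A,b,d)$ with $A=(a_{ij})\in\mathbb{Q}^{[m]\times[n]}$ and $b\in\mathbb{Q}^{[m]}$.
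Its encoding length is denoted by $|I|$.
A feasible solution is a vector $x\in D^{[n]}$ with $Ax\ge b$.
To solve $I$ means to find a feasible solution or to decide that there is none.
\end{definition}

\begin{definition}[Universal connectedness]
The matrix $A$ is universally connected if the solution graph of $Ax\ge b$, $x\in D^{[n]}$, is connected or empty for every real vector $b$.
\end{definition}

Next, we define the obstructions to connectedness.

\begin{definition}[Cycle]
A closed trail of $A$ is a cyclic sequence $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ of rows $i_t$ and distinct columns $j_t$ such that $\lambda\ge2$ and
\[
a_{i_tj_t}\,a_{i_{t+1}j_t}<0\qquad(t\in[\lambda]),
\]
where $i_{\lambda+1}:=i_1$.
It is a cycle if the rows are also distinct.
A cycle is chordless if these $2\lambda$ entries are the only non-zero entries of the submatrix formed by its rows and columns.
\end{definition}

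Chordless cycles are the forbidden patterns of~\cite{SK2}.
We often regard $j_t$ as an edge between the vertices $i_t$ and $i_{t+1}$.
A closed trail is then a closed walk without loops or repeated edges, so its edges can be partitioned into cycles.
A row with only one non-zero entry lies on no closed trail.

\begin{definition}[Block]
Consider the finest partition of the columns of $A$ such that the columns of each cycle lie in one class.
Its classes are the blocks of $A$.
We denote the size of a largest block by $\beta(A)$.
\end{definition}

The next lemma translates connectedness into these terms.
Necessity is due to Shigenobu and Kamiyama~\cite{SK2}.
Sufficiency is not proved there, so we include the short argument.
It is close to known facts on dominating matrices~\cite{FS}, and we do not count it among our contributions.

\begin{lemma}\label{lem:uc}
Every shortest cycle of $A$ is chordless.
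For every $d$, the matrix $A$ is universally connected if and only if it has no cycle, that is, if and only if $\beta(A)=1$.
\end{lemma}

\begin{proof}
Suppose that a cycle is not chordless.
By cyclic symmetry, we may assume that $a_{i_sj_1}\ne0$ for some $s\ge3$.
This entry has the sign opposite to $a_{i_2j_1}$ or to $a_{i_1j_1}$.
Accordingly, $(i_2,j_2,\dots,i_s,j_1)$ or $(i_1,j_1,i_s,j_s,\dots,i_\lambda,j_\lambda)$ is a shorter cycle.
Hence a matrix with a cycle has a chordless cycle, and it is not universally connected by~\cite[Theorem~1]{SK2}.

Suppose that $A$ has no cycle, and let $x,y$ be feasible solutions.
On the coordinates in which they differ, draw an arc from $j$ to $j'$ if some row $i$ satisfies
\[
a_{ij}(y_j-x_j)>0>a_{ij'}(y_{j'}-x_{j'}).
\]
In a shortest directed cycle, distinct arcs would come from distinct rows, since a repeated row gives a shortcut.
This would be a cycle of $A$.
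Thus the digraph is acyclic, and we can change the coordinates from $x$ to $y$ in a topological order.
In every row, all increases of the left-hand side precede all decreases.
Therefore every intermediate vector is feasible.
\end{proof}

In particular, universal connectedness depends only on the sign pattern of $A$, which is the $\{0,\pm1\}$-matrix of the signs of its entries.

\begin{example}\label{ex:tree}
Let $A_h$ have a row for each leaf and a column for each inner node of the complete binary tree of depth $h$.
An entry is $1$ if the leaf is in the left subtree of the node, $-1$ if it is in the right subtree, and $0$ otherwise.
The matrix
\[
A_2=\begin{pmatrix}1&1&0\\1&-1&0\\-1&0&1\\-1&0&-1\end{pmatrix}
\]
is the universally connected matrix without an EO from~\cite{SK1}.
No $A_h$ has a cycle.
Indeed, if $v$ is a column of least depth on a cycle, then $v$ is the only column by which the cycle can enter or leave the left subtree of $v$.
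The complexity index of~\cite{KM} is
\[
\min_{\alpha\in[0,1]^{[n]}}\ \max_{i\in[m]}\Bigl(\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j)\Bigr).
\]
For $A_h$ it is at least $h/2$, since we can descend from the root always on a side that contributes at least $1/2$.
\end{example}

Finally, we define the operation of joining two systems at one variable.
We identify sign patterns that differ by permutations of rows and columns.

\begin{definition}[Column sum]
Let $(B\ \ c)$ and $(c'\ \ B')$ be matrices with distinguished columns $c$ and $c'$.
Their column sum is
\[
\begin{pmatrix}B&c&0\\0&c'&B'\end{pmatrix}.
\]
A class of sign patterns is sum-closed if it contains every column sum of two (possibly equal) members.
\end{definition}

The class of universally connected patterns is sum-closed, because a cycle that meets both groups of rows would use the shared column twice.
The class of patterns with an EO is not, because $A_2$ is a column sum of two $2\times2$ matrices with an EO.

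\subsection{Our contribution}

We prove the following two theorems.

\begin{theorem}\label{thm:alg}
The number $\beta(A)$ can be computed in polynomial time.
Every ILS $I=(A,b,d)$ can be solved in time polynomial in $|I|$, given an oracle that decides the feasibility of ILSs with at most $\beta(A)$ variables.
Consequently, the following statements hold.
\begin{enumerate}[(i)]
\item Every ILS with a universally connected matrix can be solved in polynomial time.
\item Every ILS can be solved in time $\beta(A)^{O(\beta(A))}\,|I|^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dich}
Let $\mathcal{C}$ be a sum-closed class of sign patterns, and consider the feasibility problem for ILSs whose sign pattern is in $\mathcal{C}$.
If every member of $\mathcal{C}$ is universally connected, then this problem is solvable in polynomial time.
Otherwise, it is NP-complete.
\end{theorem}

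Thus, unless $\mathrm{P}=\mathrm{NP}$, the universally connected patterns form the unique largest tractable sum-closed class.
All our algorithms are deterministic.
We have not tried to optimize their exponents.

\section{Proof of Theorem~\ref{thm:alg}}

We first define an abstract problem on a binary tree and solve it in polynomial time (Sections~\ref{sec:tree}--\ref{sec:large}).
Then we reduce an ILS to this problem (Sections~\ref{sec:rows} and~\ref{sec:red}).

\subsection{Tree systems}\label{sec:tree}

Let $T$ be a rooted tree in which every inner node $v$ has exactly two children, a positive child $v^+$ and a negative child $v^-$.
Let $V$ be the set of inner nodes and $N=|V|+1$ the number of leaves.
Let $w$ be a node, and let $x,y$ be vectors that have a coordinate for each proper ancestor of $w$.
We write $y\preceq_w x$ if every proper ancestor $v$ of $w$ satisfies
\[
\begin{cases}
y_v\le x_v&\text{if $w$ is in the subtree rooted at $v^+$},\\
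y_v\ge x_v&\text{if $w$ is in the subtree rooted at $v^-$}.
\end{cases}
\]

\begin{definition}[Tree system]
A tree system consists of $T$, $d$, and a set $P_\ell\subseteq D^V$ for each leaf $\ell$, such that $y\in P_\ell$, $x\in D^V$, and $y\preceq_\ell x$ imply $x\in P_\ell$.
A solution is a vector that belongs to every $P_\ell$.
The sets are given by membership queries, and each query counts as one step.
\end{definition}

Membership in $P_\ell$ depends only on the coordinates at the ancestors of $\ell$.
Hence, if we fix the proper ancestors of a node $w$ to the values in $x$, we obtain a tree system $T(w,x)$ on the subtree rooted at $w$.
By the definition,
\begin{equation}\label{eq:mono}
\text{if $y\preceq_w x$ and $T(w,y)$ is solvable, then $T(w,x)$ is solvable.}
\end{equation}

\subsection{Few variables}

The first method makes few calls to a separation procedure, but its own running time is exponential in $N$.

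\begin{lemma}\label{lem:few}
Let $R\subseteq D^V$.
Suppose that a procedure, given $x\in D^V$, either confirms that $x\in R$ or names a leaf $\ell$ such that no $y\in R$ satisfies $y\preceq_\ell x$.
Then we can obtain a confirmed vector or decide that $R=\emptyset$ with at most $N^2L$ calls and additional time $(NL)^{O(N)}$.
\end{lemma}

\begin{proof}
We use the following balanced vectors.

\begin{proposition}\label{prop:center}
For every non-empty set $X\subseteq D^V$, there is a vector $x\in D^V$ such that $|\{y\in X:y\preceq_\ell x\}|\ge|X|/N$ for every leaf $\ell$.
\end{proposition}

\begin{proof}
Let $N_w$ be the number of leaves in the subtree rooted at $w$, and put $X_w:=\{y\in X:y\preceq_w x\}$.
We choose $x$ from the root downward so that $|X_w|\ge N_w|X|/N$ for all nodes $w$.
This holds at the root.
If it holds at an inner node $v$, let $x_v$ be the least $t\in D$ with
\[
|\{y\in X_v:y_v\le t\}|\ge N_{v^+}|X|/N .
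\]
Then it holds at $v^+$.
Fewer than $N_{v^+}|X|/N$ vectors of $X_v$ satisfy $y_v<x_v$, so it also holds at $v^-$.
\end{proof}

Start with $X:=D^V$.
While $X\ne\emptyset$, call the procedure at the vector $x$ of Proposition~\ref{prop:center}.
If it confirms $x$, stop.
If it names $\ell$, delete from $X$ all $y$ with $y\preceq_\ell x$.
We always have $R\subseteq X$.
Initially $|X|\le2^{(N-1)L}$, and any $N$ deletions multiply $|X|$ by at most $(1-1/N)^N\le1/2$.
Hence $X$ is empty after at most $N^2L$ deletions.

It remains to compute $x$.
Each deletion involves at most one threshold in each coordinate.
Thus the thresholds divide $D^V$ into at most $(N^2L+1)^{N-1}$ boxes, each of which is contained in $X$ or disjoint from $X$.
By listing them, we can count the vectors of $X$ in any given box in time $(NL)^{O(N)}$.
Each $x_v$ is found by binary search on such counts.
\end{proof}

\subsection{Small domains}

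We now apply Lemma~\ref{lem:few} to about $\sqrt L$ variables at a time.
This is few enough to keep its running time polynomial in $d$.
It is also enough to shrink the subproblems by a factor that is polynomially related to the number of calls.

\begin{lemma}\label{lem:small}
A tree system can be solved in time $N^{O(1)}2^{O(\sqrt L\log L)}$.
In particular, it can be solved in time polynomial in $N$ and $d$.
\end{lemma}

\begin{proof}
Put $s:=\lceil\sqrt L\rceil\ge2$.
The algorithm is recursive.
If $N=1$, one query suffices.
Suppose that $N\ge2$.
An inner node is \emph{heavy} if its subtree has more than $N/s$ leaves, and all other nodes are \emph{light}.
The root is heavy, and so is every ancestor of a heavy node.
A heavy node is \emph{branching}, \emph{passing}, or \emph{terminal} if it has two, one, or no heavy children, respectively.
The subtrees of terminal nodes are disjoint, so there are fewer than $s$ terminal nodes.

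Delete the light nodes and suppress the passing nodes.
The resulting tree $T'$ has the terminal nodes as its leaves and the set $B$ of branching nodes as its inner nodes.
Each branching node keeps its positive and negative sides.
Let $R\subseteq D^B$ be the projection of the set of solutions.
We construct a procedure for $T'$ and $R$ as required in Lemma~\ref{lem:few}.

For every passing or terminal node $v$, fix a light child $v'$, and let $v''$ be the other child.
Given $\xi\in D^B$, we define $x$ on the heavy nodes from the root downward.
\begin{enumerate}[(1)]
\item If $v$ is branching, set $x_v:=\xi_v$.
\item If $v$ is passing or terminal, call $t\in D$ admissible if $T(v',x)$ is solvable when $x_v=t$.
If no value is admissible, fail at $v$.
Otherwise, let $x_v$ be the least admissible value if $v'=v^+$, and the greatest one if $v'=v^-$.
Keep a solution of $T(v',x)$.
\item If $v$ is terminal, also solve $T(v'',x)$.
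If it is not solvable, fail at $v$.
\end{enumerate}
By~\eqref{eq:mono}, step~(2) is a binary search with at most $L$ recursive calls.
If no failure occurs, then $x$ and the solutions on the light subtrees form a solution of the whole system, and we confirm $\xi$.
At the first failure, say at $v$, we name any terminal node $\tau$ in the subtree rooted at $v$.

\begin{proposition}
In the latter case, no solution $y$ satisfies $y|_B\preceq_\tau\xi$ in $T'$.
\end{proposition}

\begin{proof}
Suppose that $y$ is such a solution.
Consider a passing or terminal node $w$ with $y\preceq_w x$.
By~\eqref{eq:mono}, the value $y_w$ is admissible.
Hence step~(2) does not fail at $w$, and the choice of $x_w$ gives $y\preceq_{w''}x$.

We now follow the path from the root to $v$.
The relation $y\preceq_w x$ holds at the root.
It passes from a branching node to the next node by the assumption on $y$, and from a passing node to the next node by the previous paragraph.
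Hence $y\preceq_v x$.
Thus step~(2) does not fail at $v$, and $y\preceq_{v''}x$.
By~\eqref{eq:mono}, step~(3) does not fail either.
This is a contradiction.
\end{proof}

By Lemma~\ref{lem:few}, we can solve the system with at most $s^2L$ calls to this procedure.
Therefore each maximal light subtree is solved at most $s^2L^2\le s^6$ times.
These subtrees are disjoint, and each has at most $\max\{1,N/s\}$ leaves.
So the depth of the recursion is at most $h:=\lceil\log_sN\rceil$.
At depth $i$, there are at most $N$ different subtrees, and each is solved at most $s^{6i}$ times.
The total number of recursive calls is at most
\[
N\sum_{i=0}^{h}s^{6i}\le2Ns^{6h}\le2s^6N^7 .
\]
Apart from its own recursive calls, each call takes time $N^{O(1)}(sL)^{O(s)}$.
This proves the first statement.
The second follows from $\sqrt L\log L=O(L)$.
\end{proof}

\subsection{Large domains}\label{sec:large}

Next, we show that polynomially many values of each variable suffice if they are chosen adaptively.

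\begin{lemma}[Tree Lemma]\label{lem:tree}
A tree system can be solved in time polynomial in $N$ and $L$.
\end{lemma}

\begin{proof}
For every $v\in V$, we maintain a set $S_v\subseteq D$, which is initially $\{0,d\}$.
A \emph{grid solution} of $T(w,x)$ is a solution whose coordinate at each inner node $v$ of the subtree lies in $S_v$.
List each $S_v$ in increasing order, and repeat its last element until all lists have the same length.
The positions in these lists are the variables of a new tree system.
Hence Lemma~\ref{lem:small} finds a grid solution, or decides that there is none, in time polynomial in $N$, $L$, and $\max_v|S_v|$.

The algorithm works in rounds.
If the whole system has a grid solution, we output it.
Otherwise, we visit some nodes from the root downward.
Each visited node $w$ receives values $c^w$ for its proper ancestors such that
\begin{equation}\label{eq:inv}
T(w,c^w)\text{ has no grid solution.}
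\end{equation}
The root receives the empty vector.
At a visited inner node $v$, let $q_v$ be the least $t\in S_v$ such that $T(v^+,(c^v,t))$ has a grid solution, and let $q_v:=d+1$ if there is no such $t$.
Let $p_v$ be the greatest element of $S_v\cup\{-1\}$ below $q_v$.
\begin{itemize}
\item If $p_v\ge0$, visit $v^+$ with the values $(c^v,p_v)$.
Then~\eqref{eq:inv} holds at $v^+$ by the choice of $q_v$.
\item If $q_v\le d$, visit $v^-$ with the values $(c^v,q_v)$.
Then~\eqref{eq:inv} holds at $v^-$, since otherwise $q_v$ and grid solutions of the two subtrees would form a grid solution of $T(v,c^v)$.
\end{itemize}
At the end of the round, we add $\lfloor(p_v+q_v)/2\rfloor$ to $S_v$ for every visited inner node $v$ with $q_v-p_v\ge2$.

\begin{proposition}\label{prop:gap}
Let $y$ be any solution.
In every round that produces no output, some visited inner node $v$ satisfies $p_v<y_v<q_v$.
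\end{proposition}

\begin{proof}
Suppose not.
Starting at the root, move from $v$ to $v^+$ if $y_v\le p_v$, and to $v^-$ if $y_v\ge q_v$.
Since $0\le y_v\le d$, we always move to a visited node.
We arrive at a visited leaf $\ell$ with $y\preceq_\ell c^\ell$.
By~\eqref{eq:mono}, the system $T(\ell,c^\ell)$ is solvable.
It has no variables, so this contradicts~\eqref{eq:inv}.
\end{proof}

Suppose that a solution $y$ exists, and fix it.
If $p_v<y_v<q_v$, then $p_v$ and $q_v$ are the consecutive elements of $S_v$ that enclose $y_v$.
After the round, either $y_v\in S_v$, or the enclosing elements have distance at most $\lceil(q_v-p_v)/2\rceil$.
Their initial distance is $d<2^L$, so this happens at most $L$ times for each $v$.
By Proposition~\ref{prop:gap}, at most $(N-1)L$ rounds produce no output.

We may therefore report that there is no solution after $NL$ rounds without output.
Throughout, $|S_v|\le NL+2$, so each round takes polynomial time.
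\end{proof}

\subsection{Splitting the rows}\label{sec:rows}

We return to linear inequalities.
Each variable $x_j$ has two \emph{literals} $(j,+)$ and $(j,-)$, whose values are
\[
x(j,+):=x_j,\qquad x(j,-):=d-x_j .
\]
They are \emph{mates}, and the mate of a literal $u$ is denoted by $\bar u$.
Row $i$ \emph{contains} $(j,+)$ if $a_{ij}>0$, and it contains $(j,-)$ if $a_{ij}<0$.
Thus every row is a lower bound on a positive combination of the values of its literals.

\begin{definition}[Literal graph]
The literal graph of a system has the literals as its vertices.
Two literals are adjacent if they are mates or if some row contains both.
The perfect matching formed by the pairs of mates is denoted by $M$.
\end{definition}

An $M$-alternating cycle of this graph gives a closed trail with the same columns, if we choose a row for each of its edges outside $M$.
We call a system \emph{$k$-local} if its columns can be partitioned into groups of size at most $k$ such that the columns of every closed trail lie in one group.
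A closed trail may pass from one block to another at a repeated row.
The next lemma removes this possibility.

\begin{lemma}\label{lem:rows}
Given an ILS $I=(A,b,d)$, we can compute in polynomial time the blocks of $A$ and a $\beta(A)$-local ILS that is feasible if and only if $I$ is feasible.
\end{lemma}

\begin{proof}
Let $u,u'$ be distinct literals of a row $i$, with columns $j,j'$.
Let $H_i$ be the literal graph of the system without row $i$.
The graph $H_i-u-u'$ has a perfect matching if and only if $H_i$ has an $M$-alternating path from $u$ to $u'$ whose first and last edges are in $M$.
A cycle of $A$ that contains $j,i,j'$ consecutively gives such a path.
Conversely, such a path gives a closed trail that visits $i$ exactly once, between $j$ and $j'$.
Partitioning this trail into cycles, we obtain a cycle that contains $j,i,j'$ consecutively.
Thus a matching algorithm finds all pairs of columns that are consecutive on a cycle.
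The blocks are the connected components of this relation.

We may assume that $A$ and $b$ are integral.
Put $\Omega:=d\sum_{i,j}|a_{ij}|$.
For every row $i$ and every block $K$, introduce a variable $z_{iK}$.
On the domain $\{0,1,\dots,d+2\Omega\}$, consider the rows
\begin{align*}
\sum_{j\in K}a_{ij}x_j-z_{iK}&\ge-\Omega&&\text{(row $(i,K)$)},\\
\sum_{K}(z_{iK}-\Omega)&\ge b_i&&\text{(row $i$)},
\end{align*}
together with the bounds $x_j\le d$.
The $x$-parts of the feasible solutions of this system are exactly the feasible solutions of $I$.

Consider a closed trail of the new system, and suppose that it uses $z_{iK}$.
This is an edge between the rows $(i,K)$ and $i$, and it is the only $z$-column in row $(i,K)$.
Every vertex of a closed trail has even degree.
Hence an odd number of $x$-edges of the trail end at $(i,K)$.
For each row $i'$ of $A$, identify $i'$ with all rows of the form $(i',K')$, and discard the $z$-edges.
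We obtain a closed trail of $A$ in which an odd number of edges from $K$ end at $i$.
This is impossible, because this trail is a union of edge-disjoint cycles, each of which lies in one block.

Therefore the trail uses only $x$-columns.
Two consecutive columns share a row of the form $(i,K)$, so all of them lie in one block.
The blocks of $A$ and the singletons $\{z_{iK}\}$ are the required groups.
\end{proof}

\subsection{Reduction to a tree system}\label{sec:red}

We recall two theorems of matching theory.
Let $G$ be a non-empty graph with a perfect matching.
An edge is \emph{allowed} if it belongs to a perfect matching.
The graph $G$ is \emph{elementary} if its allowed edges form a connected spanning subgraph.
It is \emph{saturated} if $G-u-w$ has a perfect matching for all distinct non-adjacent vertices $u,w$.

\begin{itemize}
\item \textbf{Canonical partition} (Kotzig and Lov\'asz; see~\cite[Section~5.2]{LP}).
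The vertices of an elementary graph $G$ are partitioned into classes such that distinct vertices $u,w$ are in the same class if and only if $G-u-w$ has no perfect matching.
For each class $C$, the graph $G-C$ has exactly $|C|$ components, all of odd order.
\item \textbf{Cathedral theorem} (Lov\'asz; see~\cite[Section~5.3]{LP} and~\cite[Theorem~6]{Kita}).
Every saturated graph is obtained from a saturated elementary graph $G_0$ with classes $C_1,\dots,C_r$, and from disjoint graphs $G_1,\dots,G_r$ that are saturated or empty, by joining every vertex of $G_h$ to every vertex of $C_h$ for each $h\in[r]$.
None of the joining edges is allowed.
\end{itemize}

\begin{lemma}\label{lem:cath}
Let $H$ be the literal graph of a $k$-local system with at least one variable.
In polynomial time, we can find a graph $\hat H\supseteq H$ on the same vertices and a partition of the literals into non-empty sets $C_1,\dots,C_r$ and possibly empty sets $W_1,\dots,W_r$ with the following properties, where $F:=C_1\cup\dots\cup C_r$.
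\begin{enumerate}[(i)]
\item The sets $F,W_1,\dots,W_r$ are closed under taking mates, and $0<|F|\le2k$.
\item Each $C_h$ is a clique of $\hat H$, and every edge of $\hat H$ that leaves $W_h$ ends in $C_h$.
\item The graph $\hat H[F]-C_h$ has exactly $|C_h|$ components, each of which contains the mate of exactly one literal of $C_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add edges to $H$ as long as this creates no new perfect matching.
The result $\hat H$ is saturated.
Apply the cathedral theorem, and let $F$ and $W_h$ be the vertex sets of $G_0$ and $G_h$.

No joining edge is in $M$, so these sets are closed under taking mates.
The graphs $H$ and $\hat H$ have the same perfect matchings.
Hence every allowed edge outside $M$ lies on an $M$-alternating cycle of $H$, and its ends belong to the same group of columns.
Since the allowed edges connect $F$, we obtain~(i).
Each class is a clique because $G_0$ is saturated, and this gives~(ii).
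Each of the $|C_h|$ odd components of $G_0-C_h$ sends an edge of $M$ to $C_h$, and this gives~(iii).

The graph $\hat H$, its allowed edges, and canonical partitions can be computed with a matching algorithm.
To find $F$, we try each component of the subgraph of allowed edges.
For each candidate, we compute its canonical partition, check that every component of $\hat H-F$ has its neighbors in one class, and test (i)--(iii).
\end{proof}

\begin{lemma}[Reduction Lemma]\label{lem:red}
Given a $k$-local ILS with $n$ variables, we can construct in polynomial time a tree system with $2n$ inner nodes that is solvable if and only if the ILS is feasible.
Each membership query is the feasibility problem of an ILS of polynomial size with at most $k$ variables.
\end{lemma}

\begin{proof}
The construction is recursive, so we allow the rows to contain \emph{parameters} in addition to the variables.
A parameter takes values in $D$, and its coefficients are either all non-negative or all non-positive.
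Parameters are ignored in the literal graph and in the definition of $k$-locality.

For such a system $\Sigma$, we construct a tree whose inner nodes are new parameters, and a system $\Sigma_\ell$ with at most $k$ variables at each leaf $\ell$.
They will satisfy two conditions.
\begin{enumerate}[(I)]
\item The old parameters keep their signs in $\Sigma_\ell$.
A new parameter occurs in $\Sigma_\ell$ only if it is an ancestor of $\ell$.
Its coefficients are non-negative if $\ell$ is on its positive side, and non-positive otherwise.
\item For all values of the old parameters, $\Sigma$ is feasible if and only if some values of the new parameters make every $\Sigma_\ell$ feasible.
\end{enumerate}
The given ILS has no parameters.
We then define $P_\ell$ as the set of values of the new parameters for which $\Sigma_\ell$ is feasible.
This is a tree system by~(I), and it is equivalent to the ILS by~(II).

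If $\Sigma$ has no variables, the tree is one leaf with the system $\Sigma$.
Otherwise, apply Lemma~\ref{lem:cath}.
Let $\Sigma_h$ be the set of rows that contain a literal of $W_h$.
The literals of a row form a clique, so all literals of these rows are in $W_h\cup C_h$.
Let $\Sigma_F$ be the set of remaining rows.
It has at most $k$ variables.
For $Q\subseteq[r]$, put
\[
\Sigma(Q):=\Sigma_F\cup\bigcup_{h\in Q}\Sigma_h .
\]
We start with $Q=[r]$ and remove one element at a time.
During this process, we add to $\Sigma_F$ some rows with a single literal.
They do not change the literal graph.

\begin{proposition}\label{prop:leaf}
If $Q\ne\emptyset$, then there are $g\in Q$ and a component $O$ of $\hat H[F]-C_g$ such that $C_h\subseteq O$ for all $h\in Q\setminus\{g\}$.
\end{proposition}

\begin{proof}
Choose $g\in Q$ and a component $O$ so that $|O|$ is maximum.
Suppose that $C_h\not\subseteq O$ for some $h\in Q\setminus\{g\}$.
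Since $C_h$ is a clique disjoint from $C_g$, it is disjoint from $O$.
The set $O\cup C_g$ is connected by Lemma~\ref{lem:cath}(ii) and~(iii).
Hence it lies in one component of $\hat H[F]-C_h$, which contradicts the choice of $O$.
\end{proof}

Fix such $g$ and $O$, and let $u\in C_g$ be the literal with $\bar u\in O$.
The next proposition separates $\Sigma_g$ from the rest.
Only the small system $\Sigma_F$ is duplicated.

\begin{proposition}\label{prop:split}
For all values of the parameters, $\Sigma(Q)$ is feasible if and only if there is a vector $t\in D^{C_g}$ for which each of the following systems, taken separately, is feasible.
\begin{enumerate}[(a)]
\item The system $\Sigma(Q\setminus\{g\})$ with the additional row $x(u)\ge t_u$.
\item For each $w\in C_g\setminus\{u\}$, the system $\Sigma_F$ with the additional rows $x(u)\le t_u$ and $x(w)\ge t_w$.
\item The system $\Sigma_g$ in which $x(w)$ is replaced by $t_w$ for all $w\in C_g$.
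\end{enumerate}
\end{proposition}

\begin{proof}
If $x$ satisfies $\Sigma(Q)$, take $t_w:=x(w)$.

Conversely, let $x^u$ be a solution of~(a), and let $x^w$ be a solution of the system in~(b) for $w\ne u$.
All these vectors satisfy $\Sigma_F$.
For each $w\in C_g$, let $y^w$ be one of them for which the value of the literal $w$ is largest.
Since $x^w(u)\le t_u\le x^u(u)$ for $w\ne u$, we can choose $y^u:=x^u$.

For $w\in C_g\setminus\{u\}$, let $O_w$ be the component of $\hat H[F]-C_g$ that contains $\bar w$.
Put
\[
O_u:=O\cup\bigcup_{h\in Q\setminus\{g\}}W_h .
\]
By Lemma~\ref{lem:cath} and Proposition~\ref{prop:leaf}, no edge of $\hat H$ joins two different sets $O_w$, and every variable of $\Sigma(Q\setminus\{g\})$ has a literal in exactly one of them.
Define $x$ by giving each such variable its value in the corresponding $y^w$.
Since $\bar w\in O_w$, we have
\begin{equation}\label{eq:max}
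x(w)=y^w(w)=\max_{w'\in C_g}x^{w'}(w)\ge t_w\qquad(w\in C_g).
\end{equation}

Consider a row of $\Sigma(Q\setminus\{g\})$.
Its literals form a clique, so they lie in $C_g\cup O_w$ for some $w$.
If the row is not in $\Sigma_F$, then $w=u$.
Thus $y^w$ satisfies the row in every case.
The vector $x$ agrees with $y^w$ on $O_w$, and its values on $C_g$ are at least those of $y^w$ by~\eqref{eq:max}.
Hence $x$ satisfies the row.
Finally, extend $x$ to the variables of $W_g$ by a solution of~(c).
By~\eqref{eq:max}, it also satisfies $\Sigma_g$.
\end{proof}

We now define the tree for $\Sigma(Q)$.
If $Q=\emptyset$, it is one leaf with the system $\Sigma_F$.
Otherwise, arrange the new parameters $t_w$ $(w\in C_g)$ in a path that starts at the root $t_u$, with each one the positive child of the previous one.
\begin{itemize}
\item The negative subtree of $t_u$ is the tree for~(a).
We obtain it by adding $x(u)\ge t_u$ to $\Sigma_F$ and continuing with $Q\setminus\{g\}$.
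\item For $w\ne u$, the negative child of $t_w$ is a leaf with the corresponding system in~(b).
\item The positive subtree of the last node of the path is the tree for~(c).
This system is $k$-local and has fewer variables than $\Sigma$, so we obtain the tree recursively.
\end{itemize}
The parameter $t_u$ has non-positive coefficients in~(a) and non-negative coefficients in~(b) and~(c).
For $w\ne u$, the parameter $t_w$ occurs only in its own system in~(b), with a negative coefficient, and in~(c), with non-negative coefficients.
Thus~(I) holds by induction.
Condition~(II) follows by induction from Proposition~\ref{prop:split}.

Each literal gives exactly one inner node, so there are $2n$ inner nodes.
A leaf system consists of $O(n)$ added bounds and of original rows in which some literals have been replaced by parameters.
Hence the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
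Lemma~\ref{lem:rows} computes $\beta(A)$ and an equivalent $\beta(A)$-local ILS.
Lemma~\ref{lem:red} converts it into a tree system whose queries the oracle can answer.
Lemma~\ref{lem:tree} then decides feasibility in polynomial time.
Adding bounds on single variables to $I$ does not change its cycles.
Thus, if $I$ is feasible, we can fix the variables one by one by binary search, using $O(nL)$ feasibility tests.

If $A$ is universally connected, then $\beta(A)=1$ by Lemma~\ref{lem:uc}, and the oracle only has to intersect intervals.
This proves~(i).
An ILS with $k$ variables can be solved in time $k^{O(k)}$ times a polynomial in its encoding length~\cite{Kannan}.
This proves~(ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}

We use the problem \textsc{Simultaneous Incongruences}.
Its input consists of integers $p_1,\dots,p_h\ge2$ and $r_1,\dots,r_h$ with $0\le r_i<p_i$.
It asks for an integer $q$ such that $q\not\equiv r_i\pmod{p_i}$ for all $i\in[h]$.
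It is NP-complete (see~\cite{SM} and~\cite[Problem~AN2]{GJ}).
First, we show that any pattern with a cycle can express one incongruence.

\begin{lemma}\label{lem:gadget}
Let $S=(s_{ij})$ be a sign pattern with a chordless cycle $(1,1,2,2,\dots,\lambda,\lambda)$, and suppose that $s_{tt}=1$ for all $t\in[\lambda]$.
Given integers $d\ge1$, $p\ge2$, and $0\le r<p$, we can construct in polynomial time an ILS with sign pattern $S$ and domain $D$ such that the first coordinates of its feasible solutions are exactly the integers $q\in D$ with $q\not\equiv r\pmod p$.
\end{lemma}

\begin{proof}
The following system has the sign pattern of the leading $\lambda\times\lambda$ submatrix of $S$:
\begin{equation}\label{eq:gadget}
x_1-px_\lambda\ge r+1-p,\qquad
px_2-x_1\ge1-r,\qquad
x_t-x_{t-1}\ge0\quad(3\le t\le\lambda).
\end{equation}
Every solution satisfies
\[
r+1-p\le x_1-px_\lambda\le x_1-px_2\le r-1 ,
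\]
and hence $x_1\not\equiv r\pmod p$.
Conversely, let $x_1\in D$ satisfy $x_1\not\equiv r\pmod p$.
Then $x_1=py+e$ for integers $y,e$ with $r+1-p\le e\le r-1$.
Since $-p<py\le d+p-1\le pd$, we have $y\in D$.
Setting $x_2,\dots,x_\lambda$ equal to $y$ gives a solution of~\eqref{eq:gadget}.

It remains to insert the other non-zero entries of $S$.
Let $n_0$ be the number of columns of $S$.
Write the $i$th inequality of~\eqref{eq:gadget} as $f_i(x)\ge0$, where $f_i$ is integer-valued.
For $i\le\lambda$, we take the row
\[
(2n_0d+1)f_i(x)+\sum_{j>\lambda}s_{ij}x_j\ge-n_0d .
\]
The sum has absolute value at most $n_0d$, so this row is equivalent to $f_i(x)\ge0$ on $D^{[n_0]}$.
For $i>\lambda$, we take the row $\sum_js_{ij}x_j\ge-n_0d$, which always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If every member of $\mathcal{C}$ is universally connected, we apply Theorem~\ref{thm:alg}(i).

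Otherwise, fix a member $S$ that is not universally connected.
By Lemma~\ref{lem:uc}, it has a chordless cycle.
By permuting rows and columns and negating some columns, we obtain a pattern $S'$ that satisfies the assumption of Lemma~\ref{lem:gadget}.
Given an instance of \textsc{Simultaneous Incongruences}, put $d:=p_1p_2\cdots p_h$.
The instance has a solution if and only if it has one in $D$.
Apply Lemma~\ref{lem:gadget} to $S'$ and each pair $(p_i,r_i)$, and identify the first variables of the $h$ resulting systems.
The combined ILS is feasible if and only if the instance has a solution.

Finally, substitute $d-x_j$ for every variable $x_j$ that comes from a negated column.
The shared column was negated in all copies or in none, so this is well defined.
It preserves feasibility, and the new sign pattern is an iterated column sum of $h$ copies of $S$.
Hence this pattern belongs to $\mathcal{C}$, and the problem is NP-hard.
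A feasible solution is a certificate of polynomial length, so the problem is NP-complete.
\end{proof}

\end{document}
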